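# How Many Individuals Does Coevolution Need?

Claude

*Autonomous unpublished manuscript*

## Exact Population Bounds for Comparison-Based Algorithms

## ABSTRACT

A coevolutionary algorithm knows its individuals only through the matches they play. Funes and Pujals asked whether a large enough finite memory protects such an algorithm from intransitivity. We study this question in general games, for all algorithms that store at most $k$ individuals, cannot read genotypes, and obtain new individuals by random creation, copying or "blind" variation. Time and bookkeeping are unlimited, and the algorithm only has to present one random champion.

Consider the finite symmetric zero-sum games with payoffs in $[-1,1]$ that have an equilibrium on $s$ strategies. We prove that the best exploitability that $k\ge2$ individuals can guarantee is exactly $s/(k-1)-1$, truncated to $[0,1]$. Thus it takes $s+1$ individuals to guarantee equilibrium, and $s/2+1$ guarantee nothing.

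For each $k$ we also give a game in which the champion of every such algorithm loses 99% of its matches against a fixed mixture of opponents, while a chain of $k$ teachers and one learner gets arbitrarily close to equilibrium. Finally, one periodic numbers game on the real line, with uniform mutation, inflicts this defeat on every finite population size.

**Categories and Subject Descriptors:** I.2.8 [Artificial Intelligence]: Problem Solving, Control Methods, and Search; F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Coevolution, intransitivity, population size, teacher-learner, lower bounds.

## 1. INTRODUCTION

When fitness is measured against other evolving individuals, a run can collect victories forever and still lose to opponents it met at the start. This is the Red Queen effect [6]. The usual remedy is to keep more individuals, in a larger population, an archive, or a second population of tests [8]. The Nash memory of Ficici and Pollack [11] keeps the whole support of a mixed strategy.

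Funes and Pujals [12] compared such remedies on planar relatives of Watson and Pollack's numbers game [18]. They argued that no finite archive of recent winners overcomes a balanced intransitivity, and sketched a proof that two teachers and one learner do. This suggests that organization matters more than size, and that a few well-organized individuals might cope with any game.

There are reasons to hope so. Cycling is harmless if it visits strategies with the right frequencies: one individual, redrawn at random, plays rock, paper, scissors perfectly. An algorithm can also accumulate statistics about individuals it has long discarded. Assadi and Wang [2] showed that, under noisy transitive comparisons, storing one extra candidate is enough. For intransitive comparisons, Brandl and Brandt [4] obtained approximate equilibrium frequencies from a sufficiently large population.

Known lower bounds do not rule this hope out. They concern running time [3, 13], or the size of an explicitly listed set of strategies [1, 9]. The distribution of a random champion can have any support, however few individuals are stored.

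Here we show that the hope fails, and determine by how much. We treat algorithms that cannot read genotypes and whose variation operators are blind (definitions 3 and 5).

- Every additional individual can turn almost certain defeat into almost optimal play (section 3). The successful algorithm is a chain of teachers, so the step from learner to teacher is the first in an infinite hierarchy.
- Our main result (section 4) is the exact worst-case exploitability with $k$ individuals, over finite games with an equilibrium on $s$ strategies. A simple Nash memory attains it. No division of roles, schedule or statistic does better in the worst case.
- In one numbers game, every bounded population fails and a growing one succeeds (section 5).

The lower bounds borrow several ideas. Hiding information behind local symmetries is due to Cai, Fürer and Immerman [5]. Nested lifetimes come from pebbling arguments [7], and our schedules resemble the pebble game for pathwidth of Montacute and Shah [15]. We join small codes along a graph as Tanner [17] does, and decide matches at the first disagreement, as in refereed games [10]. See [16] for related indistinguishability results on graphs.

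## 2. GAMES AND ALGORITHMS

### 2.1 Exploitability

*Definition 1.* A *game* is a set $\mathcal Y$ of strategies with a test function $f:\mathcal Y\times\mathcal Y\to[-1,1]$ such that $f(x,y)=-f(y,x)$. As in [12], $f(x,y)$ is the gain of $y$, and $y$ *beats* $x$ when it is positive. The game is *ternary* if $f$ takes values in $\{-1,0,1\}$.

*Definition 2.* For distributions $\pi,q$ on $\mathcal Y$, let $f(\pi,q)$ be the expected value of $f$ on independent samples. The *exploitability* of $\pi$ is
$$e(\pi)=\sup_y f(\pi,y)\in[0,1].$$
An *equilibrium* is a distribution with $e(\pi)=0$.

Games are finite until section 5.

### 2.2 Populations

*Definition 3.* A *$k$-algorithm* has $k$ slots, initially empty. At each time $n=1,2,\dots$ it does one of the following:

1. *Creation:* write a fresh, uniformly random strategy into a slot.
2. *Variation:* apply a variation operator to stored individuals and write the offspring into a slot. Copying is one such operator.
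3. *Match:* learn $f(x,y)$ for two stored individuals.

Writing into a slot destroys its previous content. After each step the algorithm names an occupied slot. Its content is the *champion* $Y_n$, whose distribution is denoted $\pi_n$.

All choices are arbitrary randomized functions of the earlier choices and match results. The algorithm may be designed with full knowledge of $f$, but it cannot look inside a slot.

**NOTE 1.** *Parents, offspring, teachers and archive members all count towards $k$. Scores, ages, roles and other records are free. With a random start, the algorithms $C(1+N)$ and $C_<(N+1)$ of [12] are $(N+1)$-algorithms, and $TL(2,1)$ is a 6-algorithm.*

**REMARK 2.** *An algorithm can avoid losing to its own past champions by standing still, so we measure the Red Queen effect against fixed opponents. Each of our lower bounds gives one distribution $q$ that exploits $\pi_n$ for every $n$. By linearity, $q$ also exploits every time average of the $\pi_n$.*

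### 2.3 Linear Games

*Definition 4.* A *linear game* has a finite field $F$, a finite set of *species*, and a finite-dimensional $F$-vector space $V_g$ for each species $g$. Its strategies are the pairs $(g,v)$ with $v\in V_g$.

Each pair of species $g,h$ has a list of linear forms on $V_g\times V_h$, called *checks*. The result $f((g,v),(h,v'))$ depends only on $g$, $h$ and the values of the checks at $(v,v')$.

Each $V_g$ also has a designated linear form, the *key*. A strategy $(g,v)$ is *sound* if $v=0$.

*Definition 5.* A variation operator is *blind* if its transition probabilities are unchanged when the parents and the offspring are all translated by $(g,v)\mapsto(g,v+\sigma_g)$, for any choice of vectors $\sigma_g\in V_g$.

Creation and copying are blind. So are adding independent noise to $v$, moving to a new species with a uniform new vector, and coordinatewise crossover within a species. Our lower bounds for finite games allow all blind operators at once. Our upper bounds use creation only.

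*Definition 6.* A *schedule of width $k$* is a finite sequence of sets of at most $k$ species, those *present* at times $1,\dots,n$. A *dynasty* is a species together with a maximal interval of times at which it is present.

Two dynasties *meet* if their intervals intersect; in particular, each dynasty meets itself. A dynasty $J$ is *strictly inside* $I$ if its interval lies in that of $I$ and contains neither end of it.

*Definition 7.* A *shift* assigns to each dynasty $I$ a vector $\sigma_I$ in the space of its species. It is *admissible* if all checks vanish at $(\sigma_I,\sigma_J)$ whenever $I$ and $J$ meet.

A linear game *hides its key from width $k$* if, for every schedule of width $k$ and every dynasty $I$, some admissible shift gives $\sigma_I$ a nonzero key.

**LEMMA 3.** *Suppose a linear game hides its key from width $k$. Then for every $k$-algorithm with blind operators and every $n$, the key of $Y_n$ is uniform on $F$. This holds even if the algorithm is told the species of all individuals and the values of all checks in its matches.*

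*Proof.* Condition on the algorithm's own random choices, so that it is deterministic. A run is then the sequence of individuals produced up to time $n$. Its *record* consists of the operations performed, the species of the individuals, and the check values in the matches. The record determines a schedule of width $k$, the dynasty of each individual, and which individual is the champion.

Fix a record of positive probability and an admissible shift $\sigma$. Given a run with this record, add $\sigma_I$ to every individual of each dynasty $I$.

The players in a match belong to dynasties that meet, so their check values do not change. In a variation at time $\tau$, the parents are present at $\tau-1$ and the offspring at $\tau$. Any two of them that share a species therefore share a dynasty and receive the same shift. By blindness, the transition probability does not change. The same holds for creation. By induction on time, the shifted run has the same record and the same probability.

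Hence, given the record, the law of the champion's key is invariant under adding the key of $\sigma_I$, where $I$ is the champion's dynasty. Admissible shifts form a vector space, so this increment can be any element of $F$. ∎

Let $\mathcal P_r$ be the space of polynomials over $F$ of degree less than $r$. To show that a key is hidden we use three elementary facts.

- *Duality.* If the key of $\sigma_{I_0}$ vanishes for all admissible shifts then, as a linear form on all shifts, it is a linear combination of the checks between dynasties that meet.
- *Interpolation.* If $\sum_z w(z)P(z)=0$ for all $P\in\mathcal P_r$, then $w$ is zero or has at least $r+1$ nonzero entries.
- *Nesting.* A schedule of width $k$ has no $k+1$ dynasties each strictly inside the previous one, since they would be of different species and present at the same time.

## 3. DOES ONE MORE INDIVIDUAL MATTER?

*Definition 8.* Take integers $k\ge1$, $r\ge4k$ and $m\ge4r$, and a finite field $F$ with distinct nonzero elements $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$. The *ladder game* has strategies $(g,P)$, where $g\in\{1,\dots,m\}$ and $P=(P_1,\dots,P_k)\in\mathcal P_r^k$. We put $P_0=0$. The key is $P_k(0)$.

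A match between $x=(g,P)$ and $y=(h,Q)$ has rounds $t=1,\dots,k$. Player $x$ *passes* round $t$ if
$$P_t(\alpha_h)-Q_{t-1}(\beta_g)=0, \tag{1}$$
and $y$ passes if the same holds with the roles exchanged. The match ends at the first round in which somebody fails. If only one player fails there, that player loses. In all other cases it is a draw.

This is a ternary linear game. Write $\eta=r/m$, so that $1/|F|\le\eta\le1/4$. Let $S_t$ be the set of strategies with $P_1=\dots=P_t=0$, and let $\mu_t$ be uniform on $S_t$. Thus $\mu_0$ is the law of creation, and $q=\mu_k$ is uniform on the sound strategies.

Two members of $S_{t-1}$ both pass all rounds before $t$, and in round $t$ condition (1) reads $P_t(\alpha_h)=0$. A nonzero $P_t$ has fewer than $r$ roots. Applying this to the first nonzero $P_t$ gives
$$\Pr_{y\sim q}(y\text{ beats }x)\ge1-\eta\quad\text{for every unsound }x. \tag{2}$$
Sound strategies draw with each other, so $q$ is an equilibrium.

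*Definition 9.* The *teacher chain* $T_t$, with parameter $N$, is defined recursively. $T_0$ creates an individual and returns it. For $t\ge1$, $T_t$ is the following algorithm:

1. Obtain a learner $x$ from $T_{t-1}$.
2. Repeat $N$ times: obtain a teacher from $T_{t-1}$, play it against $x$, and discard it.
3. Return $x$ if it won more than $N/2$ matches. Otherwise go to step 1.

The chain $T_t$ needs $t+1$ slots: one for the learner, one for its teacher, one for the teacher's teacher, and so on.

**THEOREM 4.** *Let $0<\varepsilon<1$. In a ladder game with $k$ rounds and $\eta\le\varepsilon/4$:*

1. *For every $k$-algorithm with blind operators and every $n$, an opponent drawn from $q$ beats $Y_n$ with probability at least $1-\varepsilon$.*
2. *For large $N$ the chain $T_k$, which stores $k+1$ individuals, halts with probability one. Its output converges in total variation to the equilibrium $q$ as $N\to\infty$.*

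*Proof.* For part 2 we show by induction that the output law $\nu_t$ of $T_t$ tends to $\mu_t$. This is clear for $t=0$.

Against $\mu_{t-1}$, a member of $S_t$ wins with probability at least $1-1/|F|\ge3/4$. A member of $S_{t-1}\setminus S_t$ wins with probability at most $\eta\le1/4$. For large $N$, the corresponding bounds against $\nu_{t-1}$ are $2/3$ and $1/3$. So the probability $a_N(x)$ of accepting $x$ tends to the indicator of $S_t$, uniformly on $S_{t-1}$. Since $\mu_{t-1}(S_t)>0$, the loop ends with probability one, and $\nu_t=a_N\nu_{t-1}/\int a_N\,d\nu_{t-1}$ tends to $\mu_t$.

For part 1, lemma 3 and the next lemma show that $Y_n$ is sound with probability at most $1/|F|\le\eta$. By (2), it loses with probability at least $(1-\eta)^2\ge1-\varepsilon$. ∎

**LEMMA 5.** *The ladder game with $k$ rounds hides its key from width $k$.*

*Proof.* Suppose this fails at a dynasty $I_0$. Write $g(I)$ for the species of $I$, and $P_{I,t}$ for the polynomials of its shift. By duality there are coefficients $\lambda_t(I,J)$, zero unless $I$ and $J$ meet and $1\le t\le k$, such that for all shifts
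$$\sum_{I,J,t}\lambda_t(I,J)\big[P_{I,t}(\alpha_{g(J)})-P_{J,t-1}(\beta_{g(I)})\big]-P_{I_0,k}(0)=0. \tag{3}$$

For $0\le t\le k$, let $w(I,t,z)$ be the coefficient of the symbol $P_{I,t}(z)$ in (3). Thus
$$w(I,t,\alpha_h)=\sum_{g(J)=h}\lambda_t(I,J),\qquad w(I,t,\beta_h)=-\sum_{g(J)=h}\lambda_{t+1}(J,I),$$
and the only other nonzero coefficient is $w(I_0,k,0)=-1$. Call $I$ *charged at level $t$* if $w(I,t,\cdot)$ is not zero. Then $I_0$ is charged at level $k$.

We claim that a dynasty $I$ charged at a level $t\ge1$ has, strictly inside it, a dynasty charged at a level at least $t-1$.

The polynomial $P_{I,t}$ is arbitrary in (3). By interpolation, $w(I,t,z)\ne0$ for at least $r$ nonzero points $z$. At most $2k-1$ species are present at the first or last time of $I$, and they account for at most $4k-2<r$ points. So some species $h$, absent at both ends of $I$, has $w(I,t,\alpha_h)\ne0$ or $w(I,t,\beta_h)\ne0$.

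Hence some dynasty $J$ of species $h$ has $\lambda_t(I,J)\ne0$ or $\lambda_{t+1}(J,I)\ne0$. It meets $I$ and avoids its ends, so it is strictly inside $I$. In particular, $I$ is the only dynasty of species $g=g(I)$ that it meets. In the first case
$$w(J,t-1,\beta_g)=-\lambda_t(I,J)\ne0,$$
and in the second
$$w(J,t+1,\alpha_g)=\lambda_{t+1}(J,I)\ne0.$$
This proves the claim. Starting from $I_0$, we can apply it $k$ times, which contradicts nesting. ∎

### 3.1 Comments

An algorithm that keeps creating individuals meets every sound strategy infinitely often. With $k$ slots it cannot recognize one while it holds it. Testing the last polynomial needs many trustworthy teachers, each of which needs many trustworthy teachers of its own.

Theorem 4 also applies to bit strings with standard bit mutation, under a long encoding. Take $m$ and $|F|$ to be powers of two, and identify $\mathcal Y$ with $\mathbb F_2^D$ in any way. Index the positions of a string by $\mathbb F_2^D$, and let the string play the sum of the indices of its ones. Mutation at any rate adds a vector whose law is invariant under invertible linear maps. So the offspring plays either its parent's strategy or a uniformly random different one, and this operator is blind.

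## 4. HOW LARGE A POPULATION?

We now measure a game by the number $s$ of strategies that an equilibrium needs. For $k\ge2$ put
$$\rho(k,s)=\begin{cases}0&\text{if } s\le k-1,\\[2pt] \dfrac{s}{k-1}-1&\text{if } k-1<s<2(k-1),\\[6pt] 1&\text{if } s\ge2(k-1).\end{cases}$$

**THEOREM 6.** *Let $k\ge2$ and $s\ge1$.*

1. *One $k$-algorithm, using creation and matches only, achieves $\limsup_n e(\pi_n)\le\rho(k,s)$ in every finite game with an equilibrium on at most $s$ strategies.*
2. *If $s\ge k$ and $0<\varepsilon<1$, there is a linear game with an equilibrium on $s$ strategies, and a distribution $q$, such that*
$$f(\pi_n,q)\ge\rho(k,s)-\varepsilon$$
*for every $k$-algorithm with blind operators and every $n$.*
3. *The game in part 2 is ternary if $s\ge2(k-1)$. For every $s\ge k$, part 2 holds for a ternary game with $1-(k-1)/s$ in place of $\rho(k,s)$.*

### 4.1 Teams

The upper bound comes from a bare form of the Nash memory [11].

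*Definition 10.* $\mathrm{Team}(k,\rho)$ is the following algorithm:

1. Fill $k-1$ slots with fresh individuals, the *team*.
2. Create a challenger in the last slot and play it against each member.
3. Look for a mixture of the team against which no challenger since step 1 gains more than $\rho$. If there is one, use it to draw the champions and go to step 2. Otherwise go to step 1.

While no mixture is available, the champion is arbitrary.

**PROPOSITION 7.** *If a finite game has a distribution on at most $k-1$ strategies with exploitability at most $\rho$, then $\mathrm{Team}(k,\rho)$ achieves $\limsup_n e(\pi_n)\le\rho$.*

*Proof.* Call a team good if it supports such a distribution. Each new team is good with probability at least $|\mathcal Y|^{-(k-1)}$. A good team is never dropped, and any other is dropped by the time every strategy has challenged it. So at an almost surely finite time $T$, a good team has played all strategies. From then on its mixture has exploitability at most $\rho$. Hence $e(\pi_n)\le\rho+\Pr(T>n)$. ∎

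*Proof of theorem 6, part 1.* Only the middle case needs an argument. The $k-1$ heaviest strategies of the equilibrium $\pi^*$ have total weight $W\ge(k-1)/s$. Let $\pi$ be $\pi^*$ conditioned on them. For every $y$,
$$0\ge f(\pi^*,y)\ge Wf(\pi,y)-(1-W).$$
So $e(\pi)\le1/W-1\le s/(k-1)-1$, and proposition 7 applies. ∎

### 4.2 The Examination Game

For the lower bound we make teachers whose questions can only be verified by $k$ different learners. An algorithm with $k$ slots can hold just $k-1$ learners beside a teacher. The difficulty is to show that rotating learners through the slots does not make up for this.

Fix $s\ge k\ge2$ and $r=ks(s+1)$. Let $m$ be a multiple of $s$ with $\eta=r/m\le\varepsilon/4$, and let $F$ have more than $mks$ elements. These parameters satisfy definition 8.

A *question* is a pair $u=(t,i)$ with $1\le t\le k$ and $1\le i\le s$. Questions are ordered lexicographically. The *level* of $u=(t,i)$ for $a\in\{1,\dots,s\}$ is
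$$\ell(u,a)=\begin{cases}t&\text{if }a=i,\\ t-1&\text{otherwise.}\end{cases}$$

Choose distinct elements $\gamma_1,\dots,\gamma_s\in F$. Choose distinct nonzero elements $z_{h,u}\in F$, one for each $h\le m$ and each question $u$. Finally, choose *stakes* $\theta(h,a)\in[0,1]$ such that
$$\sum_{a\in K}\theta(h,a)\le s-k+1\quad\text{for all }h\text{ and all }|K|\le k-1. \tag{4}$$

*Definition 11.* The *examination game* has $s$ species of learners and $m$ species of teachers.

- A *learner* is $(a,P)$, with $1\le a\le s$ and $P\in\mathcal P_r^k$. Again $P_0=0$. Its key is $P_k(0)$.
- A *teacher* is $(h,Q,R)$, with $1\le h\le m$, $Q\in\mathcal P_r^k$, and a polynomial $R_u\in\mathcal P_{k-1}$ for each question $u$. Its key is $Q_k(0)$.

Two learners draw. Two teachers play the ladder game with their parts $(h,Q)$. Between a learner and a teacher, each question $u$ has the check
$$P_{\ell(u,a)}(z_{h,u})-R_u(\gamma_a). \tag{5}$$
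If all these checks vanish, the match is a draw. Otherwise let $u=(t,i)$ be the first question with a nonzero check. The teacher gains $\theta(h,a)$ if $a=i$, and loses $1$ if $a\ne i$.

Thus question $(t,i)$ examines learner $i$, while the other learners use it to examine the teacher.

**LEMMA 8.** *The uniform distribution on the $s$ sound learners is an equilibrium.*

*Proof.* It draws with all learners and with all teachers that have $R=0$. For any other teacher, let $u=(t,i)$ be the first question with $R_u\ne0$. Against sound learners, all earlier checks vanish.

The polynomial $R_u$ has at most $k-2$ roots. So at least $(s-1)-(k-2)=s-k+1$ learners $a\ne i$ have $R_u(\gamma_a)\ne0$, and the teacher loses $1$ to each. At most $k-1$ learners remain. By (4), the teacher gains at most $s-k+1$ from them in total. ∎

**LEMMA 9.** *The examination game hides its key from width $k$.*

*Proof.* Fix a schedule of width $k$ and a dynasty $I_0$. If $I_0$ is a dynasty of teachers, apply lemma 5 to the $Q$ coordinates and set all other coordinates of the shift to zero.

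Now let $I_0$ be a dynasty of learners, and suppose its key vanishes for all admissible shifts. Set the $Q$ coordinates to zero. Below, $I$ and $I'$ denote learner dynasties, and $J$ and $J'$ teacher dynasties. Their species are written $a(I)$ and $h(J)$. Duality gives coefficients $\lambda_u(I,J)$, zero unless $I$ and $J$ meet, such that identically
$$\sum_{I,J,u}\lambda_u(I,J)\big[P_{I,\ell(u,a(I))}(z_{h(J),u})-R_{J,u}(\gamma_{a(I)})\big]-P_{I_0,k}(0)=0. \tag{6}$$
Put
$$w_u(I,h)=\sum_{h(J)=h}\lambda_u(I,J),\qquad w'_u(J,a)=\sum_{a(I)=a}\lambda_u(I,J).$$
Call $I$ *charged at level $t$* if $w_u(I,h)\ne0$ for some pair $(h,u)$ with $\ell(u,a(I))=t$. Interpolation, applied to each polynomial in (6), gives two facts.

**(T)** For each $J$ and $u$, the vector $w'_u(J,\cdot)$ is zero or has at least $k$ nonzero entries.

**(L)** $I_0$ is charged at level $k$. If $I$ is charged at a level $t\ge1$, then at least $r$ pairs $(h,u)$ witness this.

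In (L) we used that the points $z_{h,u}$ are distinct and nonzero.

We claim that a learner dynasty $I$ charged at a level $t\ge1$ has, strictly inside it, a learner dynasty charged at a level at least $t-1$. Applying this $k$ times from $I_0$ contradicts nesting, so the claim proves the lemma. Let $a=a(I)$.

*Choosing a teacher species.* For each learner species $b$ that is absent at some time in $I$, let $\tau_b$ be the first such time. Mark these times and both ends of $I$. There are at most $s+1$ marked times, and at each of them at most $k-1$ teacher species are present.

At most $s$ questions have $\ell(u,a)=t$. So the witnesses in (L) involve at least $r/s=k(s+1)$ teacher species. We can therefore fix a witness $(h,u)$ such that $h$ is absent at every marked time.

*Choosing a learner species.* Every dynasty $J'$ of species $h$ that meets $I$ is strictly inside $I$, so $w'_u(J',a)=\lambda_u(I,J')$. These numbers add up to $w_u(I,h)\ne0$. Let $J$ be the earliest of these dynasties with $w'_u(J,\cdot)\ne0$, and let $\tau$ be its last time.

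At most $k-1$ learner species are present at $\tau$. By (T), some learner species $b$ is absent at $\tau$ and has $w'_u(J,b)\ne0$. In particular, $\tau_b$ is defined and $\tau_b\le\tau$.

*Counting in a window.* Let $\Omega=[\tau_b,\tau]$, which lies in $I$. Species $b$ is absent at both ends of $\Omega$. Species $h$ is absent at $\tau_b$ and at $\tau+1$. Hence every dynasty of species $b$ or $h$ is either contained in $\Omega$ or disjoint from it. Summing $\lambda_u(I',J')$ in two ways over those contained in $\Omega$ gives
$$\sum_{I'\subseteq\Omega,\ a(I')=b}w_u(I',h)=\sum_{J'\subseteq\Omega,\ h(J')=h}w'_u(J',b)=w'_u(J,b)\ne0.$$
The second equality holds because $J$ was chosen earliest.

So some dynasty $I'\subseteq\Omega$ of species $b$ has $w_u(I',h)\ne0$. It avoids the ends of $\Omega$, so it is strictly inside $I$. It is charged at level $\ell(u,b)\ge\ell(u,a)-1=t-1$. ∎

*Proof of theorem 6, parts 2 and 3.* Let $q$ be uniform on the $m$ sound teachers. Suppose that for each $a$ the average of $\theta(h,a)$ over $h$ equals the same number $\bar\theta$.

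By (2), $q$ gains at least $1-2\eta$ against a teacher with $Q\ne0$.

Next consider a learner $(a,P)$ whose first nonzero polynomial is $P_t$. Every question before $(t,a)$ has level below $t$ for this learner, so its check against a sound teacher vanishes. The check of $u=(t,a)$ is $P_t(z_{h,u})$, which is zero for fewer than $r$ values of $h$. So $q$ gains at least $\bar\theta-2\eta$.

Thus $q$ gains at least $\bar\theta-2\eta$ against every strategy with a nonzero key. By lemmas 3 and 9, the champion's key is zero with probability $1/|F|\le\eta$. Hence
$$f(\pi_n,q)\ge\bar\theta-4\eta\ge\bar\theta-\varepsilon.$$
Lemma 8 supplies the equilibrium on $s$ strategies.

It remains to choose the stakes. The constant $\theta=\rho(k,s)$ satisfies (4), which proves part 2. It equals $1$ when $s\ge2(k-1)$, and then the game is ternary.

For the rest of part 3, put $\theta(h,a)=1$ if $(h+a)\bmod s<s-k+1$, and $\theta(h,a)=0$ otherwise. For each $h$ the stakes add up to $s-k+1$, so (4) holds, and $\bar\theta=1-(k-1)/s$. ∎

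### 4.3 Comments

Theorem 6 has two thresholds, and both are exact for ternary games as well. For $s\ge2$, convergence to equilibrium can be guaranteed if and only if $k\ge s+1$. An exploitability bounded away from the worst possible value can be guaranteed if and only if $k>s/2+1$.

Games can also be measured by their total number of strategies. Here our bounds do not match.

**COROLLARY 10.** *Fix $0<c<1$. Let $K(M)$ be the least $k$ for which some $k$-algorithm, using creation, copying and matches, achieves $\limsup_n e(\pi_n)\le c$ in all ternary games with at most $M$ strategies. Then*
$$K(M)=\Omega\Big(\sqrt{\log M/\log\log M}\Big)\quad\text{and}\quad K(M)=O(\log M).$$

*Proof.* Apply theorem 4 with $1-2\varepsilon>c$, with $r=4k$, and with $m$ and $|F|$ of order $k$. The game has $m|F|^{rk}=\exp(O(k^2\log k))$ strategies, and $e(\pi_n)\ge1-2\varepsilon$ for every $k$-algorithm.

Conversely, every game with $M$ strategies has a distribution on $O(c^{-2}\log M)$ strategies with exploitability at most $c$ [1, 14]. Proposition 7 then gives the upper bound. ∎

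## 5. ONE NUMBERS GAME FOR ALL POPULATIONS

So far the game has depended on $k$. Stacking the ladders removes this dependence, and gives a real-valued game with the mutation rule of [12].

*Definition 12.* Fix $0<\varepsilon<1$. For each $j\ge1$, let $\mathcal Y_j$ be a ladder game with $j$ rounds and $\eta\le\varepsilon/4$. The *tower game* is played on $\mathbb R$. Expand the fractional part of $x$ in the mixed radix $|\mathcal Y_1|,|\mathcal Y_2|,\dots$, and read its $j$-th digit as a strategy in $\mathcal Y_j$.

A match runs through the rounds of $\mathcal Y_1$, then those of $\mathcal Y_2$, and so on. The first round in which somebody fails decides it, as in definition 8. If there is no such round, it is a draw.

Creation is uniform on $[0,1)$. The variation operators are copying and uniform mutation in the unit ball $(-1,1)$.

This game is ternary and has period one in each variable. It is not uniform in the sense of [12], since it is not invariant under all translations.

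**THEOREM 11.** *In the tower game:*

1. *For every $k$ there is a finite union of intervals $B_k$ such that, for every $k$-algorithm and every $n$, a uniform point of $B_k$ beats $Y_n$ with probability at least $1-\varepsilon$.*
2. *An algorithm with a growing population produces champions $Z_1,Z_2,\dots$ such that, for almost every $y$,*
$$\liminf_{j}\Pr(Z_j\text{ beats }y)\ge1-\varepsilon.$$

*Proof.* We work modulo 1. Let $B_k$ be the set of points whose first $k$ digits are sound. If $x\notin B_k$, a match between $x$ and a uniform point of $B_k$ reaches the first unsound digit of $x$. By (2),
$$\text{a uniform point of }B_k\text{ beats each }x\notin B_k\text{ with probability at least }1-\varepsilon/4. \tag{7}$$

Modulo 1, a mutant is uniform and independent of the past, so mutation acts as creation. A $k$-algorithm for the tower game can therefore be simulated by a $k$-algorithm for $\mathcal Y_k$ that sees check values. The simulation keeps the $k$-th digits in its slots, and draws all other digits itself as part of its bookkeeping. Lemmas 3 and 5 give $\Pr(Y_n\in B_k)\le\varepsilon/4$. With (7), this proves part 1.

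For part 2, number all rounds consecutively. Let $S_t$ be the set on which the polynomials of the first $t$ rounds vanish. The proof of theorem 4(2) applies unchanged, because its estimates on winning probabilities use only rounds $1,\dots,t$. So a chain with $1+j(j+1)/2$ slots produces a point $Z_j$ within total variation $1/j$ of the uniform law on $B_j$. Run these chains one after another. The sets $B_j$ decrease to a null set, so (7) applies to almost every $y$ for all large $j$. ∎

The winning probability in part 2 cannot be raised to 1 in an example of this kind. If single strategies can beat almost everything, then one teacher, one learner and a stored champion suffice.

**PROPOSITION 12.** *In a measurable ternary game with creation law $\mu$, let $W(x)$ be the $\mu$-measure of the strategies that $x$ beats. Suppose the essential supremum of $W$ is 1. Then there is a 3-algorithm such that, with probability one, $\mu$-almost every strategy loses to $Y_n$ for all large $n$.*

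*Proof.* In stage $j$, try fresh learners one after another. Play the $i$-th against enough fresh teachers to estimate its $W$ within $2^{-j}$, except with probability $2^{-i-j}$. If the estimate is at least $1-2^{1-j}$, make it champion and end the stage.

By hypothesis, each stage ends with probability one. By the Borel–Cantelli lemma, only finitely many estimates are wrong. So for large $j$, the $j$-th champion fails to beat a set of measure at most $3\cdot2^{-j}$. A second use of that lemma finishes the proof. ∎

The pie games of [12], with Gaussian creation, satisfy this hypothesis: a point deep inside a positive sector beats a large ball around the origin. They therefore cannot display the hierarchy of theorem 4.

## 6. CONCLUSIONS

For algorithms that see only match results and use blind variation, unlimited time and statistics are no substitute for stored individuals. In the worst case, an algorithm needs room for the whole support of an equilibrium and one challenger, even to produce a single champion with the right distribution. With room for half the support and a challenger, its champion can be made to lose almost every match.

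Separating teachers from learners does help, as Funes and Pujals proposed, but no fixed number of teachers is enough. The ladder games reward each further teacher, and the tower game needs unboundedly many.

Our bounds do not cover algorithms that read genotypes, or crossover operators that are not blind. The hard games rely on exact symmetries, and we make no claim about typical games or about the speed of the successful algorithms.

Three questions remain. The first is the gap in corollary 10. The second is the exact value for ternary games with $k-1<s<2(k-1)$, which theorem 6 determines within a factor of two. The third is whether a translation-invariant numbers game can defeat every finite population while yielding to a growing one.
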